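# Optimal Spammer Detection with an Ontology in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well hammers can be told from spammers in the ontology model of Strimel and Stelmakh. For every ontology graph and all worker parameters we find the exact minimax error exponent, and we attain it in polynomial time. With $d$ alternatives, maximum degree $\Delta$ and spamming rate at least $q$, the exponent is at least $q(d-1-\Delta)/4-O(\ln d)$ for their class of hammers, where the earlier exponent is below $q^4/2$. We also characterize the rate below which detection is impossible, and we find the asymptotically optimal number of questions for screening a crowd.

## 1 Introduction

A requester who buys labels from a crowd must decide which workers to believe, usually without knowing any correct answers. When each worker selects a single alternative, the standard approach is to compare workers with one another [KOS11, RY12]. Approval voting, in which a worker may select several alternatives [SZP15], offers more evidence. For example, [ALY22] infer reliability from the size of a ballot.

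The closest work to ours is that of Strimel and Stelmakh [SS17], who use a known similarity graph on the alternatives. Building on [BBM13], they count the dissimilar pairs that a worker approves and flag the worker if the count is large. Let the graph have maximum degree $\Delta$ and $|E'|$ dissimilar pairs, and let spammers approve at rate at least $q_{\min}$. Their Theorem 3.1 states that after $n$ questions the error probability is at most

$$\exp\Big(-\big(\tfrac12-\tfrac4{c^2}\big)nq_{\min}^4\Big),\qquad\text{provided } q_{\min}\ge c\sqrt{\tfrac{\Delta+1}{|E'|}}\text{ and } c>2\sqrt2. \tag{1}$$

We know of no later improvement and no lower bound for this model.

Another line of research treats tests between arbitrary convex sets of distributions. Following Le Cam and Birgé, [GJN15] obtain nearly optimal tests by convex programming, and the best exponent is known to be the least Chernoff information between the two sets [BHLP14, MSW20]. We use this theory, but it leaves our problem open in three ways. Its programs have a variable for each of the $2^d$ possible ballots. The spammers do not form a convex set. And it does not say how the answer depends on the graph.

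Three observations let us go further. First, an optimal test can be described by at most $d^2$ numbers. Secondly, these numbers can be computed from a polynomial number of simulated ballots, even when the relevant events are exponentially rare. Finally, a hammer of [SS17] remains a hammer when approvals are deleted at random, so the hardest spammer is the one who approves least.

These observations give an algorithm with the optimal exponent on every graph (Section 3). We then evaluate the exponent up to logarithmic terms and replace the condition in (1) by a necessary and sufficient one (Section 4). We also show that (1) fails on some graphs, and that counting pairs is suboptimal whatever threshold is used.

## 2 Problem Formulation

### 2.1 Setting

Each of $k$ workers answers $n$ questions with a common set $V$ of $d\ge2$ alternatives. We write a worker's ballots as sets $x_1,\dots,x_n\subseteq V$. The ontology is a graph $G=(V,E)$ joining similar alternatives, and $G'=(V,E')$ is its complement.

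Let $N[u]$ consist of $u$ and its neighbors in $G$, and let $d_u=|V\setminus N[u]|$. The number of *mistakes* of a ballot $x$ relative to $u$ is

$$L_u(x)=|x\setminus N[u]|.$$

Two graph parameters will appear in our bounds.

- $m=\min_u d_u=d-1-\Delta$. We fix a vertex $u_0$ with $d_{u_0}=m$.
- $\omega$ is the largest number of distinct sets $N[u]$ that share a vertex. Always $\omega\le\Delta+1$.

We call $G$ a *group ontology* if it is a disjoint union of cliques, as in the language experiment of [SS17]. In that case $\omega=1$. Running times count arithmetic operations, exponentials, logarithms and biased coin flips at unit cost.

### 2.2 Proposed Idea

We judge a ballot by its most charitable explanation. A *cell* is a pair $(u,\ell)$ with $0\le\ell\le d_u$, and it stands for the explanation "the worker believed $u$ and made $\ell$ mistakes". A *table* $w$ gives each cell a real penalty $w_{u,\ell}$. The score of a ballot is

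$$f_w(x)=\min_{u\in V}w_{u,L_u(x)}.$$

The simplest table, $w_{u,\ell}=\ell$, gives the *ontology distance*

$$r(x)=\min_{u\in V}L_u(x).$$

We will see that the best table yields an optimal exponent, and that $r$ comes close.

## 3 Hammers and Spammers

We use the worker classes of [SS17, Section 3]. A *$q$-spammer* approves each alternative of each question independently with probability $q$. We write $Q_q$ for the law of one such ballot and $\mathbf E_q$ for expectation under it.

A *$p$-hammer* has a believed answer $u$ for each question, and the ballot $x$ satisfies

$$\mathbf{Pr}[L_u(x)=\ell]\le p^\ell\qquad\text{for all }\ell\ge1. \tag{2}$$

We allow beliefs and ballots to depend on earlier questions, as long as (2) holds given the belief and the past. Our lower bounds need only independent answers. The hammers of (1) are those with $p=1/2$, a class that contains those with smaller $p$.

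Two details of [SS17] deserve comment. Their definition also bounds the probability of no mistakes from below. Up to an off-by-one in a summation range this follows from (2), and we do not impose it separately. Their appendix once restates (2) with every alternative other than $u$ counted as a mistake. That variant is our model on the edgeless graph, so it is covered too.

Let $R_n$ be the *minimax error*: the smallest worst-case probability, over all $p$-hammers and all $q$-spammers with $q\ge q_{\min}$, with which a randomized rule misclassifies a worker from $n$ ballots.

Let $\Pi_u$ be the set of probability vectors $\pi$ on $\{0,\dots,d_u\}$ with $\pi_\ell\le p^\ell$ for all $\ell$. For a table $w$ and $s\in(0,1)$, put $\beta=s/(1-s)$ and

$$h(w)=\ln\max_{u\in V}\max_{\pi\in\Pi_u}\sum_\ell\pi_\ell e^{w_{u,\ell}},\qquad 
\theta_q(w,s)=-s\,h(w)-(1-s)\ln\mathbf E_q\,e^{-\beta f_w(x)}.$$

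Adding a constant to $w$ does not change $\theta_q$, so we may always arrange $h(w)=0$. Define

$$I(q)=\sup_{w,s}\theta_q(w,s),\qquad I^*=\inf_{q_{\min}\le q\le1}I(q).$$

The zero table shows that $I(q)\ge0$.

**TABLE CLASSIFICATION ALGORITHM**

- Set $\hat q=\max\big\{q_{\min},\frac1{nd}\sum_j|x_j|\big\}$.
- Compute a table $w$ with $h(w)=0$, and numbers $s$ and $\hat\theta$, such that $I(\hat q)-\frac1n\le\hat\theta\le\theta_{\hat q}(w,s)$. Use the procedure of Lemma A.2 with failure probability $p^{nd}$.
- Report a spammer if $\frac1n\sum_jf_w(x_j)\ge\hat\theta$, and a hammer otherwise.

**Theorem 3.1.** *Let $G$ be any graph, $p\in(0,1)$ and $q_{\min}\in(0,1]$.*

1. *The Table Classification Algorithm runs in time polynomial in $n$, $d$ and $\ln(1/p)$. It misclassifies each worker with probability at most $5nd\,e^{-nI^*}$.*
2. *The exponent is exact: $\lim_{n\to\infty}-\frac1n\ln R_n=I^*$. Moreover, $R_n\ge\frac14e^{-2nI^*}$ for every $n$.*
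3. *If $p\le1/2$, then $I^*=I(q_{\min})$.*

For $p\le 1/2$, Theorem 4.1 below gives

$$I^*\ \ge\ \tfrac14\,q_{\min}(d-1-\Delta)-1-2\ln d.$$

The optimal exponent therefore grows linearly with the number of dissimilar alternatives, while the exponent in (1) never reaches $1/2$. The theorem also determines the cost of screening a crowd.

**Corollary 3.1.1.** *Suppose the workers act independently. Let $\epsilon\in[0,1)$ and $\delta\in(0,1/2)$, and put*

$$k_0=\lfloor\epsilon k\rfloor+1,\qquad \Lambda=\ln\frac k{k_0}+\frac1{k_0}\ln\frac1\delta.$$

*If $nI^*\ge\Lambda+\ln(14nd)$, then with probability at least $1-\delta$ the algorithm misclassifies at most $\epsilon k$ workers. Any procedure with this guarantee, even one that examines all workers jointly, needs $2nI^*\ge\Lambda-\ln16$. For fixed $G,p,q_{\min}$ with $I^*>0$, the least sufficient $n$ is $(1+o(1))\Lambda/I^*$ as $\Lambda\to\infty$.*

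Note that $\Lambda$ is at most the factor $\ln\frac1{\epsilon\delta}$ in [SS17, Corollary 3.1.1], and that its dependence on $\delta$ fades in a large crowd. All proofs are in Appendix A.

## 4 Results and Analysis

### 4.1 Evaluating the Exponent

Define

$$K(q)=\sup_{\beta>0}\frac{-\ln\mathbf E_q\,p^{\beta r(x)}}{1+\beta},\qquad 
J(q)=\sup_{\beta>0}\frac{-\ln(1-q+qp^\beta)}{1+\beta},\qquad \kappa=\min\{d,\,1+\omega qm\}.$$

The quantity $J$ does not depend on the graph. Taking $\beta=1$ for the lower bound and using Jensen's inequality for the upper bound gives $q(1-p)/2\le J(q)\le q\ln(1/p)$.

**Theorem 4.1.** *Let $G$ be any graph and $p\in(0,1)$.*

1. *Let $0<t\le K(q_{\min})/\ln(1/p)$. The rule that reports a spammer when $\frac1n\sum_jr(x_j)\ge t$ errs with probability at most $\big(e(1+t)p^t\big)^n$. This also holds for any spammer who approves each alternative with probability at least $q_{\min}$ given all earlier choices.*
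2. *For every $q\in(0,1]$,*
$$K(q)-1-\ln\Big(1+\frac{K(q)}{\ln(1/p)}\Big)\le I(q)\le K(q),\qquad mJ(q)-\ln\kappa\le K(q)\le mJ(q).$$
*In particular,*
$$mJ(q)-1-\ln\kappa-\ln(1+qm)\ \le\ I(q)\ \le\ mJ(q). \tag{3}$$

Thus the ontology distance loses only a logarithm of the exponent, on every graph. The explicit threshold $t=(mJ-\ln\kappa)/\ln(1/p)$, evaluated at $q_{\min}$, may be used whenever it is positive.

For an example, take $1000$ alternatives in groups of ten and $p=q_{\min}=1/2$. Using $\beta=2$ in (3) gives $I^*>141$. The exponent in (1) is less than $1/32$.

Like [SS17], we do not force a hammer to approve the believed answer. Requiring this leaves our error guarantees valid, and the exponent still cannot rise much above $mJ$.

**Proposition 4.2.** *Suppose every hammer is known to believe and approve $u_0$ on every question. Then no rule has error exponent greater than $mJ(q_{\min})+\ln\frac1{(1-p)q_{\min}}$.*

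### 4.2 When Spammers Can Be Found

**Theorem 4.3.** *Let $p\le1/2$, and let $q^*$ be the largest $q$ for which $Q_q$ is the law of a ballot of some $p$-hammer.*

1. *If $q_{\min}\le q^*$, then $R_n=1/2$ for all $n$. If $q_{\min}>q^*$, then $I^*>0$.*
2. *If $m=0$, then $q^*=1$. Otherwise*
$$\frac pm\le q^*\le\frac{4+2\ln\omega}m.$$
3. *For $p=1/2$ and each $m\ge2$, there is a graph with this value of $m$ for which $\omega\ge m$ and $q^*\ge\frac{\ln\omega}{6m}$.*

For group ontologies with at least two groups and $p=1/2$, the threshold therefore lies between $1/(2m)$ and $4/m$. On these graphs $|E'|\le md$, so the condition in (1) demands $q_{\min}>2\sqrt{\min\{m,\Delta+1\}}/m$. This exceeds the threshold by a factor that grows with the group size.

The seven-language ontology of [SS17] has groups of sizes $2,2,3$. There (1) requires $q_{\min}>1.22$ and never applies. Of the $128$ ballots, $14$ have $r=0$ and $42$ have $r=1$. So a $\frac12$-spammer has $r\ge2$ with probability $9/16$, while a hammer does so with probability at most $1/2$. Hence $q^*<1/2$, and our algorithm has exponentially small error over the whole range $q\in[1/2,1]$ simulated in that paper.

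### 4.3 Limits of the Unlabeled Error Rate

The statistic $\mathrm{err}_{unl}$ of [SS17] is the average number of edges of $G'$ inside a ballot. Their algorithm reports a spammer when it reaches $2(\Delta+1)+|E'|q_{\min}^2/2$.

Their bound on a hammer's expected count omits dissimilar pairs that lie inside $N[u]$. Group ontologies have no such pairs, but for general graphs and hammers as in (2), the statement (1) is false. Take $G=K_{40,40}$, $c=3$ and $q_{\min}=1/2$. The condition in (1) holds and the threshold is $277$. A hammer who approves exactly $N[u]$ makes no mistakes, has $\mathrm{err}_{unl}=780$, and is always misclassified.

No other algorithm can restore (1) in full. The star $K_{1,20}$ meets the condition with $c=3$ and $q_{\min}=1$, yet it has $m=0$ and so $R_n=1/2$.

Even on group ontologies, counting pairs loses information.

**Proposition 4.4.** *For any thresholds $\tau_n$, the rule that reports a spammer when $\mathrm{err}_{unl}\ge\tau_n$ has error exponent at most $q_{\min}^2\,m\ln(1/p)$.*

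For fixed $p$, this falls short of the leading term in (3) by a factor of order $1/q_{\min}$.

## 5 Discussion

We found the optimal error exponent for hammer-spammer classification on every ontology graph and attained it in polynomial time. Up to logarithmic terms, the graph enters only through the number of alternatives dissimilar to its best-connected vertex.

Our results are theoretical and worst-case. They do not say how closely real workers follow (2), and they do not determine the polynomial factor in $R_n$. It would be useful to have an exact exponent for spammers who imitate the ontology, and to know whether the scores $f_w$ make good weights for aggregating votes.

## A Proofs

Let $\mathcal H_u$ be the set of laws on ballots under which the law of $L_u$ lies in $\Pi_u$. Let $\mathcal H$ be the convex hull of $\bigcup_u\mathcal H_u$, which is compact. Given the past, a hammer's next ballot has its law in $\mathcal H$. Conversely, independent draws from any $P\in\mathcal H$ are the ballots of a hammer.

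Since $f_w(x)\le w_{u,L_u(x)}$ for every $u$,

$$\mathbf E_P\,e^{f_w}\le e^{h(w)}\qquad\text{for all }P\in\mathcal H. \tag{4}$$

The vector with mass $p^\ell$ at $\ell$ and the remaining mass at $0$ lies in $\Pi_u$. Hence

$$h(w)=0\quad\Longrightarrow\quad w_{u,\ell}\le\ell\ln(1/p)\ \text{ for all cells.} \tag{5}$$

In particular $I(q)\le d\ln(1/p)$.

For laws $P,Q$ on a finite set, put

$$\rho_s(P,Q)=\sum_xP(x)^sQ(x)^{1-s},\qquad C(P,Q)=-\ln\inf_{0<s<1}\rho_s(P,Q).$$

Let $\bar R_n(P,Q)=\frac12\sum\min\{P^{\otimes n},Q^{\otimes n}\}$ be the Bayes error for $n$ samples and equal priors. We use

$$-\tfrac1n\ln\bar R_n(P,Q)\to C(P,Q),\qquad \bar R_n(P,Q)\ge\tfrac14\rho_{1/2}(P,Q)^{2n}\ge\tfrac14e^{-2nC(P,Q)}. \tag{6}$$

The limit is Chernoff's theorem [Che52], and the inequality follows from Cauchy–Schwarz.

We also use the minimax theorem [Sio58]. If a continuous function is concave in a variable ranging over a compact convex set, and convex in a second variable ranging over a convex set, then the maximum over the first and the infimum over the second may be exchanged.

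The first lemma follows the duality argument of [GJN15]. The additional step is that any test function can be replaced by a table.

**Lemma A.1.** *For all $q\in(0,1]$, $I(q)=\min_{P\in\mathcal H}C(P,Q_q)$.*

*Proof.* Write $Q=Q_q$ and fix $s$. We claim that

$$\inf_we^{-\theta_q(w,s)}=\max_{P\in\mathcal H}\rho_s(P,Q). \tag{7}$$

For $P\in\mathcal H$, Hölder's inequality and (4) give

$$\rho_s(P,Q)=\sum_x\big(Pe^{f_w}\big)^s\big(Qe^{-\beta f_w}\big)^{1-s}\le e^{sh(w)}\big(\mathbf E_Qe^{-\beta f_w}\big)^{1-s}=e^{-\theta_q(w,s)}.$$

For the other direction, note that $a^sb^{1-s}=\inf_{y\in\mathbb R}\,[sae^y+(1-s)be^{-\beta y}]$ for $a,b\ge0$. Apply this at each ballot and use the minimax theorem. With $g$ ranging over real functions on ballots,

$$\max_{P\in\mathcal H}\rho_s(P,Q)=\inf_g\Big[s\max_{P\in\mathcal H}\mathbf E_Pe^g+(1-s)\mathbf E_Qe^{-\beta g}\Big].$$

Given $g$, define $w_{u,\ell}=\max\{g(x):L_u(x)=\ell\}$. Then $f_w\ge g$. Also $\max_{P\in\mathcal H}\mathbf E_Pe^g=e^{h(w)}$, because a law in $\mathcal H_u$ may place all its mass for each $\ell$ on a maximizing ballot. So the bracket is at least

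$$se^{h(w)}+(1-s)\mathbf E_Qe^{-\beta f_w}\ \ge\ e^{-\theta_q(w,s)},$$

by the weighted AM–GM inequality. This proves (7).

Finally, $\rho_s(P,Q)$ is concave in $P$ and convex in $s$. A second use of the minimax theorem gives $e^{-I(q)}=\inf_s\max_P\rho_s=\max_P\inf_s\rho_s$. The last maximum is attained because $\inf_s\rho_s$ is upper semicontinuous in $P$. □

The next lemma adapts the sampling scheme of Karp and Luby [KL83]. Using one weighted sample for a whole family of functions is the idea of sensitivity sampling [LS10].

**Lemma A.2.** *Let $q,\xi\in(0,1]$ and $\zeta\in(0,1)$. In time polynomial in $d$, $1/\xi$, $\ln(1/p)$ and $\ln(1/\zeta)$, one can compute $w,s,\hat\theta$ with $h(w)=0$ such that, with probability at least $1-\zeta$,*

$$I(q)-\xi\le\hat\theta\le\theta_q(w,s).$$

*Proof.* Put $\eta=\xi/16$, $B=d\ln(1/p)+\ln(1/\eta)$ and $M=\lceil B/\eta\rceil$. Let $\mathcal W$ be the set of tables with entries in $[-B,B]$, and let $\mathcal S=\{1/M,\dots,(M-1)/M\}$.

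*Step 1: bounding the search.* Take any $(w,s)$ with $h(w)=0$, and define $w'$ entrywise by $e^{w'}=(1-\eta)e^w+\eta$. Then $h(w')=0$, and $w'\in\mathcal W$ by (5). Also $w'\ge w-2\eta$, so $\theta_q(w',s)\ge\theta_q(w,s)-2\eta$.

We have $\theta_q(w',s)=s\psi(\beta)$, where $\psi(\beta)=-\beta^{-1}\ln\mathbf E_qe^{-\beta f_{w'}}$. The function $\psi$ is nonincreasing by the power mean inequality, and $|\psi|\le B$. If $s\ge1/M$, rounding $s$ down into $\mathcal S$ therefore loses at most $B/M\le\eta$. If $s<1/M$, then $\theta_q(w',s)\le\eta$, and switching to the zero table loses at most $\eta$. Thus

$$\max_{\mathcal W\times\mathcal S}\theta_q\ge I(q)-3\eta.$$

*Step 2: sampling.* Let $b_{u,\ell}=Q_q(L_u=\ell)$, a binomial probability, and let $D\le d^2$ be the number of cells with $b_{u,\ell}>0$. Choose one of these cells uniformly, and draw $x$ from $Q_q$ conditioned on $L_u=\ell$. This requires only a uniform $\ell$-subset of $V\setminus N[u]$ and independent coins on $N[u]$. The resulting law is $Q_q(x)/\lambda(x)$ on the support of $Q_q$, where

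$$\lambda(x)=D\Big/\sum_ub_{u,L_u(x)}^{-1}.$$

Hence $Y=\lambda(x)e^{-\beta f_w(x)}$ has mean $F=\mathbf E_qe^{-\beta f_w}$. If the cell $(u,\ell)$ attains the minimum in $f_w(x)$, then

$$0\le Y\le D\,b_{u,\ell}\,e^{-\beta w_{u,\ell}}\le DF.$$

The last inequality holds because $f_w\le w_{u,\ell}$ on the whole event $\{L_u=\ell\}$.

Let $\tilde F$ be the average of $Y$ over $Z$ independent samples, the same samples being used for all $(w,s)$. For each fixed $(w,s)$, the multiplicative Chernoff bound gives

$$\mathbf{Pr}\big[|\tilde F-F|>\eta F\big]\le2e^{-Z\eta^2/(3D)}.$$

Define $\tilde\theta$ like $\theta_q$, with $\tilde F$ in place of $F$. Outside the event above, $|\tilde\theta-\theta_q|\le2\eta$.

Both functions are $2$-Lipschitz in $w$ for the maximum norm, and $\mathcal W$ has an $\eta$-net of at most $(M+1)^{d^2}$ points. Take

$$Z=\Big\lceil3D\eta^{-2}\ln\big(2(M+1)^{d^2+1}/\zeta\big)\Big\rceil.$$

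By a union bound over the net and $\mathcal S$, with probability at least $1-\zeta$ we have $|\tilde\theta-\theta_q|\le6\eta$ on all of $\mathcal W\times\mathcal S$.

*Step 3: optimizing.* The function $h$ is a maximum of log-sum-exp functions, so it is convex. Each $-f_w(x)$ is convex in $w$, so $\ln\tilde F$ is convex too. Hence $\tilde\theta(\cdot,s)$ is concave.

Its value and a supergradient can be computed in polynomial time. In particular, the maximum over $\Pi_u$ is found by filling the capacities $p^\ell$ in decreasing order of $w_{u,\ell}$. The supergradients have Euclidean norm at most $2$, and $\mathcal W$ has Euclidean diameter at most $2Bd$. So projected supergradient ascent comes within $\eta$ of the maximum in $O((Bd/\eta)^2)$ steps.

Do this for each $s\in\mathcal S$, keep the best pair $(w,s)$, and set $\hat\theta=\tilde\theta(w,s)-6\eta$. On the good event of Step 2, $\hat\theta\le\theta_q(w,s)$ and

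$$\hat\theta\ge I(q)-3\eta-6\eta-\eta-6\eta=I(q)-\xi.$$

Finally, subtract $h(w)$ from every entry of $w$. □

To *thin* a ballot by $\alpha\in(0,1]$ is to keep each approval independently with probability $\alpha$. This turns $Q_q$ into $Q_{\alpha q}$.

**Lemma A.3.** *If $p\le1/2$, thinning maps $\mathcal H$ into itself.*

*Proof.* By linearity it suffices to treat $P\in\mathcal H_u$. For $\ell\ge1$, the thinned ballot has $L_u=\ell$ with probability at most

$$\sum_{i\ge\ell}p^i\binom i\ell\alpha^\ell(1-\alpha)^{i-\ell}=\frac{p^\ell\alpha^\ell}{(1-p+p\alpha)^{\ell+1}}.$$

Since $p\le1/2$, we have $1-p+p\alpha\ge(1+\alpha)/2\ge\sqrt\alpha$. So the denominator is at least $\alpha^{(\ell+1)/2}\ge\alpha^\ell$, and the probability is at most $p^\ell$. □

**Lemma A.4.** *Let $\varphi\ge0$ be nonincreasing and let $A\sim\mathrm{Bin}(m,q)$. Then*

$$\mathbf E\varphi(A)\le\mathbf E_q\varphi(r(x))\le\kappa\,\mathbf E\varphi(A).$$

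*Proof.* The first inequality holds because $r\le L_{u_0}$.

For the second, let $S_0=N[u_0]$ and let $S$ range over the other distinct sets $N[u]$. If $|x\setminus S|<|x\setminus S_0|$, then $x$ meets $S\setminus S_0$. Therefore

$$\varphi(r(x))\le\varphi(|x\setminus S_0|)+\sum_S\mathbb 1\{x\cap(S\setminus S_0)\ne\emptyset\}\,\varphi(|x\setminus S|).$$

In each summand the two factors depend on disjoint sets of alternatives, so they are independent. The second factor has mean at most $\mathbf E\varphi(A)$, since $|V\setminus S|\ge m$. The means of the first factors sum to at most $\sum_S\min\{1,q|S\setminus S_0|\}$. Each of the $m$ vertices outside $S_0$ lies in at most $\omega$ of the sets $S$, so this sum is at most $\min\{d-1,\omega qm\}=\kappa-1$. □

*Proof of Theorem 3.1.* **Part 1.** The running time follows from Lemma A.2 with $\xi=1/n$ and $\zeta=p^{nd}$.

Let $T=\sum_j|x_j|$, and put $q_i=\max\{q_{\min},i/(nd)\}$ for $0\le i\le nd$. For the analysis, suppose a triple $(w,s,\hat\theta)$ is computed for every $q_i$ before the ballots are seen, and that triple number $T$ is used. The triple used fails the guarantee of Lemma A.2 with probability at most $p^{nd}\le e^{-nI^*}$.

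Now fix $i$ and condition on a successful triple for $q_i$. For a hammer, applying (4) to one question at a time gives $\mathbf E\exp\sum_jf_w(x_j)\le1$. By Markov's inequality,

$$\mathbf{Pr}\Big[T=i,\ \sum_jf_w(x_j)\ge n\hat\theta\Big]\le e^{-n\hat\theta}.$$

For a $q$-spammer, each sequence of ballots with $T=i$ has probability $q^i(1-q)^{nd-i}$. Over $q\in[q_{\min},1]$ this is largest at $q_i$. Using $1+\beta=1/(1-s)$,

$$\begin{aligned}
\mathbf{Pr}\Big[T=i,\ \sum_jf_w(x_j)<n\hat\theta\Big]&\le Q_{q_i}^{\otimes n}\Big[\sum_jf_w(x_j)<n\hat\theta\Big]\\
&\le e^{n\beta\hat\theta}\big(\mathbf E_{q_i}e^{-\beta f_w}\big)^n\\
&=e^{n\beta\hat\theta-n(1+\beta)\theta_{q_i}(w,s)}\ \le\ e^{-n\hat\theta}.
\end{aligned}$$

In both cases $e^{-n\hat\theta}\le e\cdot e^{-nI^*}$. Summing over $i$ and using $nd\ge2$, the error is at most $(e(nd+1)+1)e^{-nI^*}\le5nd\,e^{-nI^*}$.

**Part 2.** Fix $q\ge q_{\min}$, and let $P\in\mathcal H$ attain the minimum in Lemma A.1. Then $R_n\ge\bar R_n(P,Q_q)$. By (6), $\limsup-\frac1n\ln R_n\le I(q)$ and $R_n\ge\frac14e^{-2nI(q)}$. Let $I(q)$ approach $I^*$ and combine with Part 1.

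**Part 3.** Take $q$ and $P$ as in Part 2, and thin both laws by $\alpha=q_{\min}/q$. By Lemma A.3 this yields some $P'\in\mathcal H$ and $Q_{q_{\min}}$. By Hölder's inequality, applying the same random map to two laws cannot decrease $\rho_s$. Hence

$$I(q_{\min})\le C(P',Q_{q_{\min}})\le C(P,Q_q)=I(q).\qquad\square$$

*Proof of Corollary 3.1.1.* Run the algorithm with independent coins for each worker. Under the stated condition, each worker is misclassified with probability at most $\frac5{14}e^{-\Lambda}\le e^{-\Lambda-1}$. The probability of at least $k_0$ errors is then at most

$$\binom k{k_0}e^{-(\Lambda+1)k_0}\le\Big(\frac k{k_0}e^{-\Lambda}\Big)^{k_0}=\delta.$$

For the converse, take $q$ and $P$ as in Part 2 above, and write $\bar R=\bar R_n(P,Q_q)$. Let each worker independently answer from $P$ or from $Q_q$, according to a fair coin. Given all ballots, the workers' types are independent, and the Bayes rule minimizes each worker's conditional error probability. So the number of errors of any procedure stochastically dominates that of the Bayes rule, which is $\mathrm{Bin}(k,\bar R)$.

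An integer mean of a binomial law is also a median. So $k\bar R\ge k_0$ would force a failure probability of at least $1/2$, and we must have $k\bar R<k_0$.

Form $k_0$ disjoint blocks of $a=\lfloor k/k_0\rfloor\ge k/(2k_0)$ workers. Since $a\bar R\le1$, each block independently contains an error of the Bayes rule with probability at least $1-e^{-a\bar R}\ge a\bar R/2$. Thus $\delta\ge(k\bar R/(4k_0))^{k_0}$, which means

$$\bar R_n(P,Q_q)\le4e^{-\Lambda}.$$

By (6), this gives $2nI(q)\ge\Lambda-\ln16$, and also $n\ge(1-o(1))\Lambda/I(q)$ as $\Lambda\to\infty$. Let $I(q)$ approach $I^*$. The sufficient condition holds for some $n=(\Lambda+O(\ln\Lambda))/I^*$, which matches. □

*Proof of Theorem 4.1.* **Part 1.** For a hammer with belief $u$ we have $r\le L_u$. So for $1\le z<1/p$, the conditional mean of $z^{r(x_j)}$ given the past is at most $\sum_{\ell\ge0}(pz)^\ell=1/(1-pz)$. Hence

$$\mathbf{Pr}\Big[\sum_jr(x_j)\ge nt\Big]\le\Big(\frac{z^{-t}}{1-pz}\Big)^n.$$

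Take $z=t/((1+t)p)$. If $z\ge1$, the base equals $(1+t)(1+1/t)^tp^t\le e(1+t)p^t$. If $z<1$, then $p^t>(1+1/t)^{-t}\ge1/e$, and the claimed bound exceeds $1$.

A spammer of the stated kind can be coupled with a $q_{\min}$-spammer whose ballots are subsets of its own. As $r$ is monotone under inclusion, it suffices to treat the $q_{\min}$-spammer. For $t'<t$, the definition of $K$ provides $\beta>0$ with $\mathbf E_{q_{\min}}p^{\beta r}\le p^{(1+\beta)t'}$. By Markov's inequality,

$$\mathbf{Pr}\Big[\sum_jr(x_j)\le nt'\Big]\le p^{-\beta nt'}p^{(1+\beta)nt'}=p^{nt'}.$$

Letting $t'\uparrow t$ bounds the error by $p^{nt}$.

**Part 2.** If $h(w)=0$, then (5) gives $e^{-\beta f_w}\ge p^{\beta r}$. Hence $I(q)\le K(q)$.

The lower bound on $I(q)$ is trivial if $K(q)=0$. Otherwise apply Part 1 with $q_{\min}=q$ and $t=K(q)/\ln(1/p)$. By Theorem 3.1(2),

$$I(q)\ge I^*\ge K(q)-1-\ln(1+t).$$

Lemma A.4 with $\varphi(\ell)=p^{\beta\ell}$ gives

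$$(1-q+qp^\beta)^m\le\mathbf E_qp^{\beta r}\le\kappa(1-q+qp^\beta)^m,$$

and the bounds on $K$ follow. For (3), note that $K(q)/\ln(1/p)\le qm$. □

*Proof of Proposition 4.2.* Write $q=q_{\min}$. Let $\pi_\ell=(1-p)p^\ell$ for $1\le\ell\le m$, and let $\pi_0\ge1-p$ be the remaining mass. Consider the hammer who approves $u_0$, approves each neighbor of $u_0$ independently with probability $q$, and adds a uniform $\ell$-subset of $V\setminus N[u_0]$ with $\ell\sim\pi$.

Call this law $P$, and let $b_\ell$ be the probabilities of $\mathrm{Bin}(m,q)$. Since $y\mapsto y^{1-s}$ is subadditive,

$$\rho_s(P,Q_q)=q^{1-s}\sum_\ell\pi_\ell^sb_\ell^{1-s}\ge q(1-p)\Big(\sum_\ell p^{\beta\ell}b_\ell\Big)^{1-s}\ge q(1-p)e^{-mJ(q)}$$

for every $s$. Now apply (6). □

*Proof of Theorem 4.3.* **Part 1.** The set $\{q:Q_q\in\mathcal H\}$ is closed and contains $0$. By Lemma A.3 it equals $[0,q^*]$. If $q_{\min}\le q^*$, a hammer can copy the $q_{\min}$-spammer exactly, so no rule beats a fair coin. If $q_{\min}>q^*$, then Theorem 3.1(3) and Lemma A.1 give $I^*=C(P,Q_{q_{\min}})$ for some $P\ne Q_{q_{\min}}$. This is positive.

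**Part 2.** If $m=0$, every law lies in $\mathcal H_{u_0}$. If $m\ge1$ and $q\le p/m$, then $Q_q(L_{u_0}=\ell)\le(qm)^\ell\le p^\ell$, so $Q_q\in\mathcal H$.

Now suppose $q\le1$ and $\mu=qm\ge4+2\ln\omega$. Since $1-q\le e^{-q-q^2/2}$ and $\mu-q\ge2$,

$$(1-q)^{m-1}\le e^{-(\mu-q)(1+q/2)}\le e^{-\mu}.$$

So $\mathbf{Pr}[\mathrm{Bin}(m,q)\le1]=(1-q)^{m-1}(1+\mu-q)\le(1+\mu)e^{-\mu}$. By Lemma A.4 and $\kappa\le\omega(1+\mu)$,

$$Q_q(r\le1)\le\omega e^{-\mu/2}\cdot(1+\mu)^2e^{-\mu/2}\le e^{-2}\cdot25e^{-2}<\tfrac12.$$

Here we used that $(1+\mu)^2e^{-\mu/2}$ decreases for $\mu\ge3$. Every $P\in\mathcal H$ has $P(r\ge2)\le p^2/(1-p)\le1/2$. Hence $Q_q\notin\mathcal H$.

**Part 3.** Let $q=(\ln m)/m\le1/2$ and $g=\lceil m(1-q)^{-m}\rceil$. Let $G'$ be a disjoint union of $g$ cliques of size $m+1$. The sets $N[u]$ are distinct, so $\omega=d-m\ge m$. Since $(1-q)^{-1}\le4^q$ for $q\le1/2$, we have $d\le4m^24^{qm}$, and therefore $\ln\omega\le6qm$. It remains to show that $Q_q\in\mathcal H$.

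Pick one vertex $u$ from each clique. The events $\{L_u=0\}$ are independent, so

$$Q_q(r\ge1)\le\big(1-(1-q)^m\big)^g\le e^{-m}.$$

As $r\le m$, it follows that $Q_q(r=\ell)\le2^{-\ell}$ for all $\ell\ge1$.

Draw $x\sim Q_q$, and choose a belief $U$ uniformly among the minimizers of $L_u(x)$. The law of $(x,U)$ is invariant under the automorphisms of $G$, which act transitively on $V$. So given $U=u$, the law of $L_u(x)$ equals the unconditional law of $r(x)$. The conditional law of $x$ therefore lies in $\mathcal H_u$, and $Q_q\in\mathcal H$. □

*Proof of Proposition 4.4.* Write $q=q_{\min}$. If $m=0$, then $R_n=1/2$ and the claim holds, so assume $m\ge1$. Fix $a>q^2$ and put $a'=\min\{a,1\}$.

A $q$-spammer has $\mathbf E[\mathrm{err}_{unl}]=q^2|E'|$, and always $\mathrm{err}_{unl}\le|E'|$. So if $\tau_n>a'|E'|$, Markov's inequality shows that the spammer is misclassified with probability at least $1-q^2/a$.

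If $\tau_n\le a'|E'|$, consider the hammer who believes $u_0$ and, independently on each question, approves all of $V$ with probability $p^m$ and only $u_0$ otherwise. This hammer is misclassified whenever the first $\lceil a'n\rceil$ ballots equal $V$. That has probability at least $p^{m(an+1)}$.

The exponent is thus at most $am\ln(1/p)$. Let $a\downarrow q^2$. □
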